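# Multi-armed Bandits: Competing with Optimal Sequences at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-armed bandits whose mean losses drift over $T$ rounds, with regret measured against the *optimal sequence of actions*. Anava and Karnin proved a high-probability guarantee that scales with the *variation* $\mathcal V_T$ of the environment and does not require knowing it. Later work reached the optimal powers of $T$ and $\mathcal V_T$. However, the known high-probability bounds multiply the leading term by powers of $\log T$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

We determine the optimal regret at every confidence level, up to a universal constant. Without knowing the variation, our algorithm has regret $O\big((k\mathcal V_T)^{1/3}T^{2/3}+\sqrt{kT\log(1/\delta)}\big)$ with probability $1-\delta$. A matching lower bound holds even if the variation is known. The algorithm has one parameter, and for any competing algorithm some value of this parameter matches its worst-case guarantees at all variations and all confidence levels at once. The main component is a non-stationarity test that detects changes of every magnitude from a single exploration budget.

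## 1 Introduction

In the Multi-Armed Bandit (MAB) problem, a player repeatedly picks one of $k$ arms and sees only the loss of that arm. When the losses change over time, the best fixed arm is a weak benchmark. The *dynamic regret* instead compares the player with the best arm of each round. It can be sublinear only if the environment is restricted, and the usual measure of its difficulty is the variation

$$\mathcal V_T=\sum_{t=2}^T\max_i|\mu_t(i)-\mu_{t-1}(i)|,$$

where $\mu_t(i)$ is the mean loss of arm $i$ in round $t$.

Anava and Karnin [3] showed that the player need not know $\mathcal V_T$. For two arms, their main theorem bounds the regret by

$$O\big(\log(T)\,T^{0.82}\mathcal V_T^{0.18}+\log(T)\,T^{0.771}\big)\quad\text{with probability }1-10/T.\tag{1}$$

The best high-probability bounds we know of are $\tilde O\big((k\mathcal V_T)^{1/3}T^{2/3}+\sqrt{kT}\big)$ [8, 16]. Here $\tilde O$ hides powers of $\log T$ and $\log(1/\delta)$ that multiply both terms. We ask how much regret a given level of confidence must cost, and find that the cost is additive and does not grow with the variation.

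**Theorem** (Informal). *Without knowing $\mathcal V_T$, Algorithm 1 guarantees with probability $1-\delta$ a regret of*

$$O\Big((k\mathcal V_T)^{1/3}T^{2/3}+\sqrt{kT\log(1/\delta)}\Big).$$

*Whenever this is below $T$, no algorithm improves on it by more than a universal constant.*

In the setting of (1), the bound is $O\big(\mathcal V_T^{1/3}T^{2/3}+\sqrt{T\log T}\big)$. For small $\delta$, the gain over multiplicative bounds is polynomial. With $k=2$ and $\mathcal V_T=1$, we obtain regret $O(T^{2/3})$ with probability $1-\exp(-T^{1/3})$. Even a factor of $\log^{1/3}(1/\delta)$ would raise this to $T^{7/9}$.

### 1.1 Model and Motivation

We use the model of [3] with any $k\ge2$. An oblivious adversary fixes the distributions of independent loss vectors $\ell_1,\dots,\ell_T\in[0,1]^k$, with means $\mu_1,\dots,\mu_T$. In round $t$ the player chooses $i_t$ and observes $\ell_t(i_t)$. The regret after $t$ rounds is the random variable

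$$\mathcal R_t=\sum_{s=1}^t\Big(\mu_s(i_s)-\min_i\mu_s(i)\Big).$$

For an algorithm $\mathcal A$, define its worst-case regret quantile

$$Q_{\mathcal A}(V,\delta)=\min\big\{r:\ \mathbb P(\mathcal R_T>r)\le\delta\text{ in every environment with }\mathcal V_T\le V\big\}.$$

A player who runs an algorithm once cares about this quantity. A bound on the expected regret, however sharp, controls it only up to a factor of $1/\delta$. Our goal is to describe which functions $Q_{\mathcal A}$ are attainable.

### 1.2 Our Techniques

**Letting tests err.** The standard route to a high-probability bound makes every statistical decision correct simultaneously. This is too expensive for our purposes.

**Example 1.** *Take two arms whose gap is $T^{-1/3}$, and redraw the better arm every $T^{2/3}$ rounds. Within one stretch, the better arm can be identified only with a constant error probability. Yet the total regret is concentrated, because it averages over $T^{1/3}$ stretches.*

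We therefore divide time into blocks, and allow each block to raise a false alarm with probability $1/8$. An alarm shortens the next block, and a quiet block lengthens it. In return, we need the regret of a block of length $n$ to have an exponential tail at scale $N=\sqrt{kn}$ in *every* environment.

**One budget for all magnitudes.** Within a block we keep creating *probes*. A probe is a fresh record of one arm's rewards, together with a small endowment added to their sum. We always play the probe that looks best. Relative to the lowest level at which any probe has been played, a probe can lose only its endowment. Exploration therefore costs $O(N)$ in total.

**Example 2.** *Suppose an arm exceeds that level by $2h$ for $b/h$ rounds, where $b\le N$. In each round, a probe of this arm is created with probability $1/N$. By a gambler's ruin estimate, it stays $h$ above the level with probability of order $h$. So the episode is noticed with probability of order $b/N$, whatever the value of $h$.*

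An adversary who causes regret $xN$ should thus expect to be noticed order $x$ times, and avoids this only with probability $e^{-\Omega(x)}$.

**Our statistical test (informal presentation).** Probes also look good by luck. In a stationary environment, luck keeps the played probe $h$ above the best mean for only $O(N/h)$ rounds. The test checks this count for every dyadic $h$. The relative fluctuations of the counts decrease geometrically in $h$, so one constant threshold serves all of them.

**Alternative approaches.** Running a separate exploration schedule for each magnitude pays once for each of about $\log n$ magnitudes. Thinning the schedules makes the total cost summable. It also lowers the detection probability in Example 2 below $b/N$, and our tail bound needs this full rate.

### 1.3 Related Work

Besbes, Gur and Zeevi [7] identified the rate $(k\mathcal V_T)^{1/3}T^{2/3}$ for the expected regret when the variation is known. For unknown variation, the exponents of [3] were improved by Luo et al. [11]. Rates optimal up to logarithms were obtained by Auer, Gajane and Ortner [5] for an unknown number of changes, and by Chen et al. [8] and Wei and Luo [16] for both measures. The last two results hold with high probability and are the closest to ours.

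Another line of work refines the measure of non-stationarity. It covers switches of the best arm [1], significant shifts [14], and switching regret against arbitrary oblivious losses [17]. These are bounds in expectation, with logarithmic factors. We treat only the variation, and do not improve on them in terms of those other measures.

For stationary bandits, typical regret is known to trade off against the tail of the regret. See Lattimore and Szepesvári [10, Chapter 17] and Simchi-Levi, Zheng and Zhu [12, 13], and see Gerchinovitz and Lattimore [9] for static regret against an adversary. Our lower bound adapts the arguments of [4, 7, 9, 10]. The main contribution here is the matching upper bound.

**A word about the ingredients.** Starting fresh learners at random times comes from [5, 8, 16], and [16] also tests against the running minimum of an optimistic index. A bonus inversely proportional to the number of pulls is used for light tails in [12]. The non-increasing index and its accounting resemble Weber's prevailing charge [15]. Dropping a new arm after a few failures is familiar from infinite-armed bandits [6]. Rounding rewards to bits is as in [2].

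## 2 Competing with Optimal Sequences at Every Confidence Level

We first fix notation. All logarithms are natural. After observing its loss, the player draws a reward bit $X_t\sim\mathrm{Bernoulli}(1-\ell_t(i_t))$. Put $\nu_t(i)=1-\mu_t(i)$ and $\nu_t^*=\max_i\nu_t(i)$. Given the past and $i_t$, the bit $X_t$ has mean $\nu_t(i_t)$.

Each block has an *accuracy* $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. It determines a maximal length $n$ and a budget $N$:

$$n=k/\varepsilon^2,\qquad N=k/\varepsilon=\varepsilon n=\sqrt{kn}.$$

When discussing a single block, we number its rounds from $1$ and write $\mathcal V_{1:t}$ for the variation over its first $t$ rounds.

**Definition 2.1.** *(probe, index) A probe consists of an arm and an endowment $c\ge2$. Pulling the probe means playing its arm and adding the reward bit to the record of this probe only. Let $S_j$ be the sum of its first $j$ bits, with $S_0=0$. After $u$ pulls, its index is*

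$$\min\Big\{1,\ \min_{0\le j\le u}\frac{c+S_j}{j+1}\Big\}.$$

Let $\gamma_t$ be the index of the probe pulled in round $t$, just before that pull. Let $\theta_t=\min_{s\le t}\gamma_s$.

For the analysis, give each probe an independent *tape* $U_1,U_2,\dots$ of i.i.d. uniform variables on $[0,1]$. If its $u$-th pull occurs in round $t$, let $X_t=\mathbf 1\{U_u\le\nu_t(i_t)\}$. This leaves the joint law of the actions and reward bits unchanged. For $p\in[0,1]$, write $S_u^p=\sum_{j\le u}\mathbf 1\{U_j\le p\}$.

**Definition 2.2.** *(good probe) For $p\in[0,1]$ and $h>0$, a probe with endowment $c$ is $(p,h)$-good if $c+S_u^p\ge(p-h)(u+1)$ for all $u\ge0$.*

The following facts are proved in Appendix A.

**Claim 2.3.**

1. *If the probes of a block have total endowment at most $W$, then $\sum_{s\le t}X_s\ge\theta_t\,t-W$ for every $t$.*
2. *A probe is $(p,h)$-good with probability at least $1-e^{-4hc}$.*
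3. *A $(p,h)$-good probe has index at least $p-h$, as long as its arm had mean reward at least $p$ at each of its pulls.*

### 2.1 A Statistical Test for Identifying Non-Stationarity

The test looks only at the indices that were played.

> **TEST 1**
>
> **Input:** the accuracy $\varepsilon$ and the indices $\gamma_1,\dots,\gamma_t$ of the current block.
>
> **The test:** for each $h\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, check whether
> $$h\cdot\big|\{s\le t:\ \gamma_s\ge\theta_t+h\}\big|\le24N.$$
>
> **Output:** *pass* if all these inequalities hold, and *alarm* otherwise.

Appendix A proves two guarantees. An alarm while the variation is still at most $\varepsilon$ has probability at most $1/8$ (Claim A.1). Conversely, while the test passes and the variation is at most $x^3\varepsilon$, the player's reward is within $O(xN)$ of optimal, except with probability $3e^{-8x}$ (Claim A.2).

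### 2.2 Algorithm and Analysis

> **Algorithm 1**
>
> **Input:** $k$, $T$, and a parameter $\lambda\ge1$.
>
> Let $\varepsilon_1$ be the smallest power of two that is at least $\min\{1,\lambda\sqrt{k/T}\}$. In each block $j=1,2,\dots$, with $\varepsilon=\varepsilon_j$:
>
> **(Start)** Discard all probes. Create one *initial probe* per arm, with endowment $2/\varepsilon$.
>
> **(Play)** In each round $t=1,\dots,n$:
> 1. With probability $\varepsilon$, create a probe with a uniformly random arm and endowment $2$.
> 2. Pull a probe of largest index, breaking ties by a fixed rule.
> 3. Run TEST 1. On an alarm, end the block.
>
> **(Update)** After an alarm, set $\varepsilon_{j+1}=2\varepsilon_j$. Otherwise set $\varepsilon_{j+1}=\max\{\varepsilon_j/2,\varepsilon_1\}$.

No alarm is possible when $\varepsilon=1$, since then $n=N$. So the accuracy never exceeds $1$.

**Theorem 2.4.** *There is a universal constant $C$ such that the following holds for every $\lambda\ge1$, every environment and every $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\le T$,*

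$$\mathcal R_t\le C\left((k\mathcal V_t)^{1/3}T^{2/3}+\sqrt{kT}\Big(\lambda+\frac{\log(1/\delta)}{\lambda}\Big)\right).$$

*Proof sketch.* A block with variation $V_j$ contributes $O\big(N_j(1+Z_j)+(kV_j)^{1/3}n_j^{2/3}\big)$, where $Z_j$ has an exponential tail. The update rule keeps $\sum_jn_j=O(T)$, so Hölder's inequality sums the variation terms. The same rule bounds $\sum_jN_j$ in terms of $\varepsilon_1T$ and the budgets of the blocks that raised alarms. Justified alarms are charged to the variation. False alarms account for at most a quarter of $\sum_jN_j$, up to a deviation of $N_1\log(1/\delta)$. The full proof is in Appendix B. $\square$

The algorithm does not take $\delta$ as input, so the theorem bounds the whole tail of its regret. The next result, proved in Appendix C, shows that every algorithm is subject to the same trade-off.

**Theorem 2.5.** *There is a universal constant $c_0>0$ such that the following holds for $2\le k\le T$. Let $\mathcal A$ be any algorithm, and let $Q_0=Q_{\mathcal A}(0,\frac1{10})$. Then $Q_0\ge\sqrt{kT}/64$, and for all $V\ge0$ and $0<\delta\le\frac1{10}$,*

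$$Q_{\mathcal A}(V,\delta)\ge c_0\min\Big\{T,\ (kV)^{1/3}T^{2/3}+Q_0+\frac{kT\log(1/\delta)}{Q_0}\Big\}.$$

**Corollary 2.6.** *Let $2\le k\le T$. The following hold with universal constants.*

1. *For all $V\ge0$ and $0<\delta\le\frac1{10}$,*
$$\inf_{\mathcal A}Q_{\mathcal A}(V,\delta)=\Theta\Big(\min\big\{T,\ (kV)^{1/3}T^{2/3}+\sqrt{kT\log(1/\delta)}\big\}\Big).$$
*Algorithm 1 with $\lambda=\sqrt{\log(1/\delta)}$ attains this for all $V$ simultaneously.*
2. *For every algorithm $\mathcal A$ there is a single $\lambda$ for which Algorithm 1 has $Q(V,\delta)=O\big(Q_{\mathcal A}(V,\delta)\big)$ for all $V\ge0$ and all $0<\delta\le\frac1{10}$.*

*Proof.* Combine the two theorems with $\mathcal R_T\le T$. For part 1, use $Q_0+kT\log(1/\delta)/Q_0\ge2\sqrt{kT\log(1/\delta)}$. For part 2, take $\lambda=64Q_0/\sqrt{kT}$. $\square$

**The value of knowing the variation.** Put $D=(kV)^{1/3}T^{2/3}$ and $r=D/\sqrt{kT}$, and suppose $r\ge1$ and $D=o(T)$. A player who knows the budget $V$ can take $\lambda=r$. Its regret is then $O(D)$ except with probability $e^{-r^2}$. A player who also wants regret $O(\sqrt{kT})$ in stationary environments can take $\lambda=1$, and then fails with probability $e^{-r}$. By Theorem 2.5, both exponents have optimal order. For $k=2$ and $V=1$, they are $T^{1/3}$ and $T^{1/6}$.

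# Supplementary Material

## A Analysis of the Statistical Test

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

*Proof of Claim 2.3.* For (1), take a probe pulled $u\ge1$ times by round $t$. Just before its last pull, its index was at least $\theta_t$. Hence $c+S_u\ge c+S_{u-1}\ge\theta_tu$. Now sum over the probes.

For (2), a probe that is not good has $pu-S^p_u-hu>c-1\ge c/2$ for some $u$. By Hoeffding's lemma, $\exp\big(8h(pu-S_u^p-hu)\big)$ is a supermartingale in $u$. Ville's inequality gives the bound.

For (3), note that $S_j\ge S_j^p$ for all $j$ up to the current number of pulls. $\square$

For the rest of this appendix, fix a block and condition on all coins and tapes of earlier blocks. This fixes the block's starting time, its accuracy and its mean sequence. Extend the means as constants beyond round $T$. We also let the block run for all $n$ rounds, ignoring alarms. The real block is an initial part of this run.

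Let $K\sim\mathrm{Binomial}(n,\varepsilon)$ be the number of non-initial probes. Its mean is $N$, and $N\ge2$. The total endowment is $W=2N+2K$.

Call an alarm at round $t$ *false* if $\mathcal V_{1:t}\le\varepsilon$.

**Claim A.1.** *A block ends with a false alarm with probability at most $1/8$.*

*Proof.* Let $a=\min\{1,\nu_1^*+\varepsilon\}$, and consider only rounds $t$ with $\mathcal V_{1:t}\le\varepsilon$. Up to such a round, all mean rewards are at most $a$. An arm that is optimal in round $1$ keeps mean at least $p=\max\{0,\nu_1^*-\varepsilon\}$. By Claim 2.3, its initial probe is $(p,\varepsilon)$-good except with probability $e^{-8}$. Since the algorithm pulls a probe of largest index, we then have

$$\theta_t\ge a-3\varepsilon.\tag{2}$$

A value $h\le4\varepsilon$ cannot cause an alarm, because $hn\le4N$. For $h\ge8\varepsilon$, (2) gives $\theta_t+h\ge a+h/2$. So it suffices to count the rounds with $\gamma_s\ge a+h/2$.

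Fix such an $h$. For a probe $e$ with endowment $c_e$, define a stopping time on its tape by

$$\sigma_e=\min\Big\{n,\ \inf\{u\ge0:\ c_e+S_u^a<(a+h/2)(u+1)\}\Big\},$$

and let $M_e=S^a_{\sigma_e}-a\sigma_e$. In the rounds considered we have $S_u\le S_u^a$, and indices never increase. So $e$ is pulled at most $\sigma_e$ times with index at least $a+h/2$.

If $\sigma_e\ge1$, the stopping condition fails at $u=\sigma_e-1$, so $(a+h/2)\sigma_e\le c_e+S^a_{\sigma_e}$. The same inequality is trivial if $\sigma_e=0$. Therefore

$$h\sigma_e\le2(c_e+M_e),\qquad\text{and so}\qquad h\,\big|\{s\le t:\gamma_s\ge a+h/2\}\big|\le2W+2\sum_eM_e.\tag{3}$$

Given the coins that create the probes, the $M_e$ are independent. Wald's identities and the first part of (3) give

$$\mathbb EM_e=0,\qquad \mathbb EM_e^2\le\tfrac14\mathbb E\sigma_e\le\frac{c_e}{2h}.$$

Thus $\mathbb E(\sum_eM_e)^2\le\mathbb EW/(2h)=2N/h$. By Chebyshev's inequality, $\mathbb P(\sum_eM_e>2N)\le1/(2Nh)$. Summed over $h=8\varepsilon,16\varepsilon,\dots$, this is at most $1/(8k)\le1/16$. Chebyshev's inequality also gives $\mathbb P(K>4N)\le1/(9N)\le1/18$.

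Outside these events, $W\le10N$, and the last expression in (3) is at most $24N$ for every $h$. The test then passes. The total failure probability is at most $e^{-8}+\frac1{16}+\frac1{18}<\frac18$. $\square$

**Claim A.2.** *For every integer $x\ge1$, the following holds with probability at least $1-3e^{-8x}$. For all $t\le n$ such that TEST 1 passes at round $t$ and $\mathcal V_{1:t}\le x^3\varepsilon$,*

$$\sum_{s\le t}(\nu_s^*-X_s)\le12100\,xN.$$

*Proof.* Let $n'\le n$ be the last round with $\mathcal V_{1:n'}\le x^3\varepsilon$. We work within $[1,n']$.

**Reduction to a fixed level.** Since $\mathbb Ee^K\le e^{2N}$, we have $K\le2N+8x$ except with probability $e^{-8x}$. In that case $W\le14xN$, and Claim 2.3(1) gives

$$\sum_{s\le t}(\nu_s^*-X_s)\le14xN+\sum_{s\le t}(\nu_s^*-\theta_t).\tag{4}$$

Apply Claim 2.3(2,3) to the initial probe of an arm that is optimal in round $1$, with $p=\max\{0,\nu_1^*-x^3\varepsilon\}$ and $h=x\varepsilon$. Except with probability $e^{-8x}$, we get $\theta_t\ge\nu_1^*-2x^3\varepsilon$ for all $t\le n'$.

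If $\theta_t>\nu_1^*+x^3\varepsilon$, the last sum in (4) is negative and we are done. Otherwise, round $\theta_t$ up to the nearest point $\theta$ of the deterministic grid

$$\Theta=\{\nu_1^*+j\varepsilon:\ j\in\mathbb Z,\ -2x^3\le j\le x^3\}\cap[0,\infty),$$

which has at most $4x^3$ points. Then

$$\sum_{s\le t}(\nu_s^*-\theta_t)\le N+F_\theta(t),\qquad\text{where }F_\theta(t)=\sum_{s\le t}(\nu_s^*-\theta)_+.\tag{5}$$

Since the test passes and $\theta\ge\theta_t$, we also have

$$h\,\big|\{s\le t:\gamma_s\ge\theta+h\}\big|\le24N\quad\text{for all tested }h.\tag{6}$$

Now fix $\theta\in\Theta$. We show that, except with probability $e^{-50x}$, condition (6) forces $F_\theta(t)=O(xN)$ for all $t\le n'$.

**Dividing time into bins.** Call a round $s$ *high* if $\nu_s^*-\theta\ge8x\varepsilon$. Its *height* is the power of two $h$ with $4h\le\nu_s^*-\theta<8h$. Every height satisfies $x\varepsilon<h\le\min\{\frac14,x^3\varepsilon\}$, so it is one of the tested values. Put

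$$b_h=N\sqrt{\frac{h}{x^3\varepsilon}}\le N,\qquad L_h=\lceil b_h/h\rceil.$$

Summing a geometric series over the possible heights gives

$$\sum_h\frac N{b_h}=\sum_h\sqrt{\frac{x^3\varepsilon}{h}}\le\frac{x}{1-2^{-1/2}}\le4x.\tag{7}$$

Build disjoint *bins* from left to right. Take the first high round $s$ not yet covered, and let $h$ be its height. Its bin is the longest interval in $[1,n']$ that starts at $s$, has length at most $L_h$, and has variation at most $2h$. Assign to the bin the height $h$ and an arm that is optimal in round $s$.

Throughout the bin, this arm has mean reward at least $\theta+2h$, and $\nu^*-\theta\le10h$. Call the bin *full* if its length is $L_h$, and *short* otherwise. The construction depends only on the means and on $\theta$.

**Uncovered rounds and short bins.** Uncovered rounds are not high, so they contribute at most $8x\varepsilon n=8xN$ to $F_\theta$.

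A short bin has length less than $b_h/h$, so it contributes at most $10b_h$. At most one short bin ends at $n'$. Any other short bin, extended by one round, has variation greater than $2h$. These extended bins involve disjoint increments of the mean sequence, so at most $x^3\varepsilon/(2h)$ of them have height $h$. By (7), the short bins contribute at most

$$10N+\sum_h\frac{x^3\varepsilon}{2h}\cdot10b_h=10N+5N\sum_h\sqrt{\frac{x^3\varepsilon}h}\le10N+20xN.$$

**Full bins.** Give a full bin of height $h$ the weight $w=hL_h/N$. Then $w\le2$, and the bin contributes at most $10Nw$ to $F_\theta$.

Call the bin *caught* if a $(\theta+2h,h)$-good non-initial probe of its arm is created in one of its first $\lceil L_h/2\rceil$ rounds. By Claim 2.3(2) and $h\le\frac14$, each such round does this with probability at least

$$\frac\varepsilon k\big(1-e^{-8h}\big)\ge\frac{3h}N.$$

This event depends only on that round's creation coin, its random arm and the new tape. Hence different bins are caught independently. A bin of weight $w$ is caught with probability at least $1-e^{-3w/2}\ge w/3$.

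By Claim 2.3(3), the good probe has index at least $\theta+h$ from its creation to the end of the bin. Whether or not it is the one pulled, we have $\gamma_s\ge\theta+h$ in at least $L_h/2\ge b_h/(2h)$ rounds of the bin. Under (6), therefore, at most $48N/b_h$ caught bins of height $h$ end by round $t$. By (7), at most $192x$ caught bins end by round $t$ in all.

Consider the shortest initial list of full bins whose total weight is at least $1200x$, if such a list exists. The number $Y$ of caught bins in it has mean at least $400x$. The Chernoff bound $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$ shows that $Y>200x$ except with probability $e^{-50x}$. In that case, (6) can hold only before the last bin of the list ends.

So, whether or not the list exists, (6) implies that the full bins meeting $[1,t]$ have total weight at most $1200x+2$. Altogether,

$$F_\theta(t)\le8xN+(10N+20xN)+10N(1200x+2)\le12058\,xN.$$

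Combining this with (4) and (5) gives the stated bound. The failure probability is at most $2e^{-8x}+4x^3e^{-50x}\le3e^{-8x}$. $\square$

## B Analysis of the Algorithm

We first turn Claim A.2 into a bound for one block. Let $C_1=12101$.

**Lemma B.1.** *For each block there is a random variable $Z\ge0$, determined by the coins and tapes up to and including that block, with the following properties. Conditionally on the earlier blocks, $\mathbb Ee^Z\le e$. For every round $t$ of the real block,*

$$\sum_{s\le t}(\nu_s^*-X_s)\le C_1\Big(N(1+Z)+(k\mathcal V_{1:t})^{1/3}n^{2/3}\Big).$$

*Proof.* Let $Z$ be the largest $x$ for which the event of Claim A.2 fails, or $0$ if there is none. It is finite almost surely by the Borel–Cantelli lemma, and $\mathbb Ee^Z\le1+\sum_{x\ge1}3e^{-7x}\le e$.

The case $t=1$ is trivial. For $t\ge2$, the test passed at round $t-1$. Apply Claim A.2 there with

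$$x=Z+1+\big\lfloor(\mathcal V_{1:t}/\varepsilon)^{1/3}\big\rfloor,$$

and add at most $1$ for round $t$. To finish, use $N^3/\varepsilon=kn^2$. $\square$

*Proof of Theorem 2.4.* If $\lambda\sqrt{k/T}>1$, the bound exceeds $T$ and there is nothing to prove. Otherwise, every block $j$ satisfies

$$n_j\le n_1\le T,\qquad N_j\le N_1\le\sqrt{kT}/\lambda,\qquad\text{and}\qquad\varepsilon_1T\le2\lambda\sqrt{kT}.\tag{8}$$

Put $z=\log(3/\delta)$. Let $Z_j$ be the variable of Lemma B.1 for block $j$, and let $I_j$ indicate that block $j$ ends with a false alarm.

**Three concentration events.** The ratio $\alpha_j=N_j/N_1\le1$ is determined by the earlier blocks. Conditionally on those blocks, Jensen's inequality gives $\mathbb Ee^{\alpha_jZ_j}\le e^{\alpha_j}$. Claim A.1 gives $\mathbb Ee^{\alpha_jI_j}\le1+(e-1)\alpha_j/8\le e^{\alpha_j/4}$. By Ville's inequality, except with probability $2e^{-z}$, for all $J$,

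$$\sum_{j\le J}N_jZ_j\le\sum_{j\le J}N_j+N_1z,\qquad\sum_{j\le J}N_jI_j\le\frac14\sum_{j\le J}N_j+N_1z.\tag{9}$$

Next apply the maximal Azuma–Hoeffding inequality in the round-by-round filtration of the game. Except with probability $e^{-z}$, for all $t\le T$,

$$\sum_{s\le t}\big(X_s-\nu_s(i_s)\big)\le\sqrt{Tz/2}.\tag{10}$$

Assume (9) and (10). Fix $t\le T$, and let $J$ be the block containing round $t$. Let $V_j$ be the variation inside block $j$, counted only up to round $t$ when $j=J$. Then $\sum_{j\le J}V_j\le\mathcal V_t$. Write

$$D=(k\mathcal V_t)^{1/3}T^{2/3},\qquad\Sigma=\sum_{j\le J}N_j.$$

Split the blocks $j<J$ into three sets:

- $\mathsf A$: those that ended with an alarm;
- $\mathsf U$: those with no alarm and $n_j<n_1$;
- $\mathsf M$: those with no alarm and $n_j=n_1$.

**Summing the lengths.** Blocks in $\mathsf U\cup\mathsf M$ ran to completion, so their lengths sum to at most $T$. The update rule gives

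$$n_J-n_1=3\sum_{\mathsf U}n_j-\frac34\sum_{\mathsf A}n_j.$$

Hence $\sum_{\mathsf A}n_j\le\frac43T+4T$, and $\sum_{j\le J}n_j\le8T$. By Hölder's inequality,

$$\sum_{j\le J}(kV_j)^{1/3}n_j^{2/3}\le4D.\tag{11}$$

**Summing the budgets.** The update rule also gives

$$0\ge N_J-N_1=\sum_{\mathsf U}N_j-\frac12\sum_{\mathsf A}N_j.$$

Moreover, $\sum_{\mathsf M}N_j=\varepsilon_1\sum_{\mathsf M}n_j\le\varepsilon_1T$. Therefore

$$\Sigma\le N_1+\varepsilon_1T+\frac32\sum_{\mathsf A}N_j.$$

If the alarm of block $j$ is not false, then $V_j>\varepsilon_j$, so $N_j\le(kV_j)^{1/3}n_j^{2/3}$. By (9) and (11), $\sum_{\mathsf A}N_j\le4D+\Sigma/4+N_1z$. Substituting and rearranging,

$$\Sigma\le\tfrac85\Big(N_1+\varepsilon_1T+6D+\tfrac32N_1z\Big).\tag{12}$$

**Conclusion.** Write $\mathcal R_t=\sum_{s\le t}(\nu_s^*-X_s)+\sum_{s\le t}(X_s-\nu_s(i_s))$. Lemma B.1 and (9)–(11) give

$$\mathcal R_t\le C_1\big(2\Sigma+N_1z+4D\big)+\sqrt{Tz/2}.$$

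Now insert (12) and (8). Since $\sqrt z\le\lambda+z/\lambda$, $z=\log3+\log(1/\delta)$ and $\lambda\ge1$, the theorem follows. $\square$

## C Analysis of the Lower Bound

*Proof of Theorem 2.5.* We write $Q$ for $Q_{\mathcal A}$, and note that it is non-decreasing in $V$ and non-increasing in $\delta$. All losses below are independent Bernoulli variables. We use two bounds on the binary relative entropy:

$$\mathrm{kl}\big(\tfrac12,\tfrac12-y\big)\le4y^2\ \text{ for }0\le y\le\tfrac14,\qquad\mathrm{kl}(p,p')\ge p\log(1/p')-\log2.$$

**The variation term.** Take an integer $1\le m\le T/k$, and let $\Delta=\frac18\sqrt{km/T}$. Split the horizon into $m$ intervals, each of length at most $2T/m$. In each interval, independently, a uniformly random arm has mean loss $\frac12-\Delta$ and the others have mean $\frac12$. The variation is at most $(m-1)\Delta$.

Fix an interval, of length $L$, and fix the choices in earlier intervals. Let $T_i$ count the pulls of arm $i$ in it. Let $\mathbb E_i$ refer to the case where $i$ is its best arm, and $\mathbb E_0$ to the case where all its means equal $\frac12$. The chain rule for relative entropy and Pinsker's inequality give

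$$\mathbb E_iT_i\le\mathbb E_0T_i+L\Delta\sqrt{2\,\mathbb E_0T_i}.$$

By Jensen's inequality, the average of the right side over $i$ is at most $L/k+L\Delta\sqrt{2L/k}\le3L/4$.

Summing over the intervals, some fixed environment of this form has $\mathbb E\mathcal R_T\ge\Delta T/4$. Since $\mathcal R_T\le\Delta T$ always, this environment has $\mathbb P(\mathcal R_T\ge\Delta T/8)\ge1/7$. Thus

$$Q\big(V,\tfrac1{10}\big)\ge\frac{\sqrt{kmT}}{64}\qquad\text{whenever }(m-1)\Delta\le V.$$

Taking $m=1$ gives $Q_0\ge\sqrt{kT}/64$. In general, let $\bar m=\min\{(V^2T/k)^{1/3},\,T/k\}$ and $m=\max\{1,\lfloor\bar m\rfloor\}$. Then $(m-1)\Delta\le V$ and $m\ge\bar m/2$, so

$$Q\big(V,\tfrac1{10}\big)\ge\frac{\min\{T,\ (kV)^{1/3}T^{2/3}\}}{64\sqrt2}.\tag{13}$$

**The confidence term.** Let $z=\log(1/\delta)\ge\log10$, and set

$$\Delta=\min\Big\{\frac18,\ \frac{kz}{480\,Q_0}\Big\},\qquad M=\frac{10\,Q_0}{k\Delta}.$$

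Now let $T_i$ count pulls over the whole game. Under $\mathbb P$, arm $1$ always has mean loss $\frac12-\Delta$, and the other arms have mean $\frac12$.

By the definition of $Q_0$, the event $G=\{\sum_{i\ge2}T_i\le Q_0/\Delta\}$ has probability at least $9/10$. Some arm $i\ge2$ satisfies

$$\mathbb E[T_i\mathbf 1_G]\le\frac{Q_0}{(k-1)\Delta}\le\frac M5.$$

By Markov's inequality, the event $E=\{T_i\le M\}$ has $\mathbb P(E)\ge7/10$.

Let $\mathbb P'$ be the stationary environment obtained by lowering the mean loss of arm $i$ to $\frac12-2\Delta$. Generate each arm's losses in the order of its pulls. Then $E$ is determined by the player's coins, the losses of the other arms, and the first $\lfloor M\rfloor$ losses of arm $i$. By data processing,

$$\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\le16\Delta^2M\le z/3.$$

If $\mathbb P'(E)\le\delta$, the left side would be at least $0.7z-\log2>z/3$. Hence $\mathbb P'(E)>\delta$.

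On $E$, the regret in the second environment is at least $\Delta(T-M)\ge\Delta T-5Q_0$. So $Q(0,\delta)\ge\Delta T-5Q_0$. Since also $Q(0,\delta)\ge Q_0$,

$$Q(0,\delta)\ge\frac{\Delta T}6=\frac16\min\Big\{\frac T8,\ \frac{kTz}{480\,Q_0}\Big\}.\tag{14}$$

By monotonicity, $Q(V,\delta)$ is at least $Q_0$ and at least the right sides of (13) and (14). Averaging these three bounds proves the theorem. $\square$

## D Extending the Result to an Unknown Horizon

Fix $0<\delta\le1/10$. For $r=1,2,\dots$, run a fresh copy of Algorithm 1 on rounds $2^{r-1},\dots,2^r-1$. Give it horizon $T_r=2^{r-1}$ and parameter $\lambda_r=\sqrt{\log(2r^2/\delta)}$.

**Corollary D.1.** *There is a universal constant $C'$ such that, with probability at least $1-\delta$, for all $t\ge1$,*

$$\mathcal R_t\le C'\Big((k\mathcal V_t)^{1/3}t^{2/3}+\sqrt{kt\big(\log(1/\delta)+\log\log(3t)\big)}\Big).$$

*If the means are not constant, then almost surely*

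$$\limsup_{t\to\infty}\frac{\mathcal R_t}{(k\mathcal V_t)^{1/3}t^{2/3}}\le C'.$$

*Proof.* Apply Theorem 2.4 to copy $r$ with failure probability $\delta/(2r^2)$. These probabilities sum to less than $\delta$. A copy that does not fail contributes at most

$$C\big((k\mathcal V_t)^{1/3}T_r^{2/3}+2\lambda_r\sqrt{kT_r}\big)$$

to $\mathcal R_t$. Only copies with $T_r\le t$ contribute, and these have $r\le\log_2(2t)$. Summing the geometric series gives the first statement.

By the Borel–Cantelli lemma, almost surely only finitely many copies fail, and these add a finite amount to the regret. If the means are not constant, $\mathcal V_t$ is eventually bounded away from zero. The variation term then dominates, which gives the second statement. $\square$

## E Discussion and Conclusion

We have characterized, up to universal constants, the worst-case regret quantiles attainable against the optimal sequence of actions. Once an algorithm's typical regret in stationary environments is fixed, its best possible guarantee is determined at every variation and every confidence level. Algorithm 1 attains all of these guarantees without knowing the variation.

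Our constants are large, and we did not optimize them. The proof of Claim A.2 uses the fact that larger changes consume more variation, so it does not give equally sharp tails in terms of the number of changes or of significant shifts [14]. We also leave open whether the $\log\log t$ term in Corollary D.1 is necessary.
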